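# The Limits of Value Pacing under Hard Budgets in Multi-Platform Non-IC Auctions

Claude

*Autonomous unpublished manuscript*

Value pacing scales an advertiser's values on all platforms by one multiplier and then best responds in each auction. Susan, Golrezaei and Schrijvers showed, under regularity conditions, that it is optimal when the budget need only hold in expectation. We determine how much of this optimality survives when the budget must hold on every sample path. Rounds are i.i.d. from a known distribution, the multiplier may be adapted in any way, and the benchmark is the best online policy. Let $k$ be the budget divided by an upper bound on one round's spending.

The answer depends on whether a payment rule *crosses*, meaning that one bid costs more than another against some competing bids and less against others. For every crossing rule, we construct an allocation rule and a market in which value pacing loses an $\Omega(1/\sqrt k)$ fraction of the optimal utility. This is the worst possible order. If no rule crosses, as in VCG, GSP and GFP auctions, the loss is $O(1/k)$, with a universal constant and no smoothness assumption. Two first price auctions show that this is tight. For independent rounds that are not identically distributed, the worst-case loss without crossing lies between $\Omega(\log\log k/k)$ and $O(\log k/k)$.

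## 1 Introduction

An advertiser who buys on several platforms spends one budget in auctions with different rules, many of which are not incentive compatible (IC). Value pacing splits her problem in two. A central controller announces a multiplier $\mu$, and on each platform she bids as an unconstrained buyer would at value $v/(1+\mu)$. The bids are coordinated by a single number.

Susan, Golrezaei and Schrijvers [13], building on Balseiro, Kroer and Kumar [5], prove that this loses nothing when the budget constrains expected spending. Their Theorem 1 covers any format with continuously differentiable expected allocation and payment, a unique and almost everywhere continuously differentiable best response, and nonnegative expected utility for bids up to the value. They also give a learning algorithm, Adaptive Value Pacing (AVP), and state an $O(T^{3/4})$ regret bound over $T$ rounds.

A prepaid budget constrains realized spending. The advertiser then cares about the variance of her payments and their correlation across platforms. Best responses ignore both, which leads to the following question.

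> Under a hard budget, how close can value pacing come to the best bidding policy, and which feature of the auction formats decides this?

We give the advertiser the distributions and let her choose multipliers in any way. Any remaining loss is then due to value pacing itself.

**Main Contributions.** Suppose that each of $J$ platforms charges at most $U$ per round. For a budget $B$, let $k=B/(JU)$. We obtain the following bounds on the worst-case fraction of the optimal online utility that value pacing loses.

| Payment rules | Rounds | Lower bound | Upper bound |
|---|---|---|---|
| Crossing allowed | i.i.d. | $\Omega(1/\sqrt k)$ | $O(1/\sqrt k)$ (standard) |
| Non-crossing | i.i.d. | $\Omega(1/k)$ | $O(1/k)$ |
| Non-crossing | independent | $\Omega(\log\log k/k)$ | $O(\log k/k)$ |

*Crossing payments: A square-root barrier.* Every crossing payment rule, with a suitable allocation rule and correlated competing bids, forces a loss of $\Omega(1/\sqrt k)$ (Theorem 1). The barrier also appears in an auction that has the same expected allocation and payment as a second price auction (Theorem 2). There, a constant bid has regret at most $1/2$, while every value-pacing policy has regret $\Omega(\sqrt T)$.

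*First price auctions: Smaller losses that cannot be removed.* Two first price platforms force a loss of $1/(8k)$. If the distributions vary over time, they force $\Omega(\log\log k/k)$ (Theorem 3).

*Non-crossing payments: A matching policy.* For i.i.d. rounds, we construct a value-pacing policy with loss $O(1/k)$ (Theorem 4). When $B=\rho T$, its additive loss is bounded independently of $T$. Distributions may have atoms, platforms may be correlated, and the dual may be degenerate.

These results concern policies that use exact best responses. They do not give a new learning rate for AVP, which estimates its best responses from data.

## 2 Other Related Works

**Learning to pace.** Balseiro and Gur [4] analyze gradient-based pacing in second price auctions. For non-truthful auctions, Gaitonde et al. [7] compete with linear pacing, and Aggarwal, Fikioris and Zhao [1] obtain $\tilde O(\sqrt T)$ regret against Lipschitz bidding functions. These works bound the regret of particular algorithms. We compare a whole class of policies with the online optimum.

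**Bid-price controls.** A pacing multiplier is a bid price for the budget. Static controls derived from the fluid relaxation lose $O(\sqrt T)$ [8, 14], and Proposition 1 below is this classical argument. Talluri and van Ryzin [14] show that bid prices need not be exactly optimal. Akan and Ata [2] give a martingale characterization of bid prices in a model with divisible demand. We use a finite-difference form of that martingale property.

**Losses below the square root.** Constant losses are known for finitely many request types, with constants that depend on the distribution [3, 10, 15]. Jiang and Zhang [11] obtain $O(\log T)$ regret with threshold policies under regularity conditions on request sizes. Zhang [17] studies regret with continuous consumption under degeneracy.

The closest result we know is that of Wang and Wang [16]. They show that re-solving is within a constant of the optimal dynamic pricing policy, assuming a smooth, strongly concave revenue function, demand noise that is Wasserstein-continuous in the price, and an inventory away from boundary cases. Non-crossing plays a role similar to their noise condition. Our constant is uniform over all distributions and budgets, although our policy solves a one-dimensional dynamic program in place of a fluid problem.

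Two further tools have precedents. Iyengar and Sigman [9] use exponential penalties to track a relaxed solution. The martingale of remaining budget per remaining round is standard in analyses of re-solving [10, 16].

## 3 Model

**Notation.** We write $y^+=\max\{y,0\}$ and use $\mathbb E_t$ for expectation given the history before round $t$. Constants in $O(\cdot)$ are universal in our theorems and proofs.

### 3.1 Auctions and Policies

**Multi-platform setting.** There are $J$ platforms, $T$ rounds and a budget $B=\rho T>0$. In round $t$, the advertiser sees a signal $s_t$ that includes her bounded, nonnegative values $v_{1,t},\dots,v_{J,t}$. She then bids on every platform. Against a profile $d$ of competing bids, a bid $b$ on platform $j$ receives $x_j(b,d)\in[0,1]$ and pays $p_j(b,d)\in[0,U]$. Her utility is $v_jx_j-p_j$. The bid $0$ receives and pays nothing.

The competing bids $d_t=(d_{1,t},\dots,d_{J,t})$ are revealed after the round. The pairs $(s_t,d_t)$ are independent across rounds and have known distributions. An instance is *stationary* if they are identically distributed. Dependence within a round is unrestricted. In [13], the signal consists of the values and carries no information about competing bids.

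**Value pacing.** Let $\bar x_j(b)$ and $\bar p_j(b)$ be the expected allocation and payment in the current round, given the signal. We assume that best responses
$$\sigma_j(v)\in\arg\max_b\;\{v\bar x_j(b)-\bar p_j(b)\}$$
exist, and we fix any measurable selection of them.

**Definition 1.** A *value-pacing policy* chooses $\mu_t\in[0,\infty]$ before round $t$, as a possibly random function of the history. It bids $\sigma_j(v_{j,t}/(1+\mu_t))$ on every platform $j$, where $\mu_t=\infty$ means bidding $0$.

A policy is *feasible* if its total payment is at most $B$ almost surely. Let $\mathrm{OPT}$ be the supremum of expected utility over all feasible online policies. Let $\mathrm{VP}$ be the supremum over feasible value-pacing policies.

**Definition 2.** A payment rule $p$ *crosses* if there are bids $b,b'$ and profiles $d,d'$ with
$$p(b,d)>p(b',d)\qquad\text{and}\qquad p(b,d')<p(b',d').$$

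A rule that is nondecreasing in the advertiser's own bid does not cross. This covers the Vickrey–Clarke–Groves (VCG), generalized second price (GSP) and generalized first price (GFP) position auctions.

### 3.2 The Fluid Benchmark

Define
$$\Gamma_t(\mu)=\mathbb E\sum_j\max_b\{v_{j,t}\bar x_j(b)-(1+\mu)\bar p_j(b)\},\qquad D=\min_{\mu\ge0}\Big\{\mu B+\sum_t\Gamma_t(\mu)\Big\}.$$
In the setting of [13], $D/T$ is the value of the offline problem. The following standard bounds are proved in Appendix A.1.

**Proposition 1.** *For any payment rules, $\mathrm{VP}\le\mathrm{OPT}\le D$. If $k\ge4$, then $\mathrm{VP}\ge D/6$. If the instance is stationary, then $\mathrm{VP}\ge(1-1/k-1/\sqrt k)D$.*

## 4 Lower Bounds for Value Pacing

The instances in this section may depend on $T$ and $B$. Their values are deterministic, and their signals contain nothing else. The bounds therefore also hold if the multiplier is chosen after seeing the values.

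### 4.1 Crossing Payments

**Lemma 1.** *If $\xi_1,\dots,\xi_T\in[-1,1]$ are i.i.d. with mean zero and variance $\varsigma^2$, then $\mathbb E(\sum_t\xi_t)^+\ge\varsigma^2\sqrt T/4$.*

*Proof.* Assume $\varsigma>0$. The sum $S$ satisfies $\mathbb ES^2=T\varsigma^2$ and $\mathbb ES^4\le4T^2\varsigma^2$. Hölder's inequality gives $2\mathbb ES^+=\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. ∎

**Theorem 1.** *For every crossing payment rule $p$ with payments in $[0,U]$, there is $c>0$ with the following property. For every $T$, there is a stationary two-platform instance with $B=UT$ in which*
$$\mathrm{OPT}\ge3UT-2U\qquad\text{and}\qquad\mathrm{VP}\le3UT-cU\sqrt T.$$
*Platform 1 uses $p$ with a suitable allocation rule, platform 2 is a second price auction, and the competing bids are correlated.*

*Proof.* Take $b,b',d,d'$ from Definition 2. Neither bid is $0$. Draw $d_{1,t}$ from $\{d,d'\}$ so that
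$$\xi_t=p(b,d_{1,t})-p(b',d_{1,t})$$
has mean zero. Its variance is positive. Platform 1 allocates $1$ to the bid $b$, allocates $1-1/T$ to $b'$, and allocates nothing to other bids. The competing bid on platform 2 is $U-p(b',d_{1,t})$. Both values are $2U$.

The bids $(b',2U)$ cost exactly $U$ per round and earn $3UT-2U$ in total.

The bids $(b,2U)$ cost $U+\xi_t$ and, ignoring the budget, earn $3UT$ in expectation. We compare value pacing with them. The bid $b'$ is never a best response to a positive value, since $b$ receives more for the same expected payment. So on each platform, value pacing almost surely obtains either the same outcome as $(b,2U)$, or nothing at no cost.

Giving up an outcome loses value $2U$ and saves at most $U$. The utility lost is therefore at least the payment saved. Feasibility requires total savings of at least $(\sum_t\xi_t)^+$. Lemma 1, applied to $\xi_t/U$, completes the proof. ∎

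Here $k=T/2$, so the relative loss matches Proposition 1. The next example needs no correlation and uses the usual allocation rule.

**Theorem 2.** *There is $c>0$ such that, for every $T$, some stationary instance with one platform, one competitor, $U=1$, value $1/2$ and $\rho=1/5$ has the following properties.*

1. *The highest bid wins, and the winner pays at most her bid.*
2. *The functions $\bar x$ and $\bar p$ are continuously differentiable and equal to those of the second price auction. For every $v\in(0,1)$, the unique best response is $v$.*
3. *A constant bid is feasible and earns $3T/10\ge D-1/2$, whereas $\mathrm{VP}\le3T/10-c\sqrt T+2$.*

*Proof.* Fix two densities $f_0,f_1$ that are continuous on $\mathbb R$ and have mean $1/5$. Take $f_0$ supported on $[1/8,1/4]$ and $f_1$ positive exactly on $(0,1)$. The competing bid $d$ has density $f=(1-1/T)f_0+f_1/T$. Its variance is bounded below independently of $T$.

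Let $\lambda(b)=\min\{1,(2b-1)^+\}$. A bid $b\ge d$ wins and pays
$$(1-\lambda(b))\,d+\lambda(b)\,\mathbb E[d\mid d\le b].$$
Thus overbidding buys price insurance at a fair rate. We have $\bar x(b)=\int_0^bf(z)\,dz$ and $\bar p(b)=\int_0^bzf(z)\,dz$, and the first two claims follow.

The bid $1$ always wins and pays $1/5$, so it earns $3T/10$. Moreover,
$$D\le T\,\mathbb E(1/2-d)^+\le3T/10+1/2.$$

Value pacing bids at most $1/2$, so it pays $d_t$ whenever it wins. Let $I_t$ indicate that it loses round $t$. Its expected utility is $3T/10-\mathbb E\sum_t(1/2-d_t)I_t$. Since $1/2-d\ge d-2\cdot\mathbf 1\{d>1/4\}$ and $\Pr(d>1/4)\le1/T$,
$$\mathbb E\sum_t(1/2-d_t)I_t\ge\mathbb E\sum_td_tI_t-2\ge\mathbb E\Big(\sum_td_t-B\Big)^+-2.$$
The last inequality uses feasibility. Now apply Lemma 1. ∎

This instance satisfies the hypotheses of [13, Theorem 1] on the value range $(0,U)$. The regret benchmark of [13] is the best utility given the values, subject to a bound on expected payments. Here it lies between $3T/10$ and $D$, which gives the regret bounds in the introduction.

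By Theorem 4 below, the second price auction with the same competitor has $\mathrm{OPT}-\mathrm{VP}=O(1)$. Hence the functions $\bar x$, $\bar p$ and $\Gamma$ cannot tell a constant loss from a square-root loss.

### 4.2 First Price Auctions

**Theorem 3.** *Consider two first price platforms with bids in $[0,2]$ and one competitor each, so that $k=B/4$.*

*(a) For all integers $T\ge B\ge1$, there is a stationary instance with $\mathrm{VP}/\mathrm{OPT}\le1-1/(8k)$.*

*(b) For a universal $c>0$ and every integer $B\ge64$, there is an instance with independent, non-identically distributed rounds and $\mathrm{VP}/\mathrm{OPT}\le1-c\log\log k/k$.*

*Proof.* Ties favor the advertiser. For $0<w\le1/4$, a round of type $(w,\epsilon)$ is defined as follows.

- On platform 1, her value is $1+w$ and the competitor bids $1$.
- On platform 2, her value is $1+2w$. The competitor bids $1$ with probability $\epsilon$ and $2$ otherwise.

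Any best response that can win equals $1$. If value pacing buys on platform 1, its paced value there is at least $1$. Its paced value on platform 2 then exceeds $1$, so it also bids $1$ there when $\epsilon>0$. In such a round, buying on platform 1 requires a remaining budget of at least $2$.

(a) Use type $(w,1/(4T))$ in every round. Buying $B$ times on platform 1 earns $Bw$. Value pacing buys there at most $B-1$ times, and earns at most $w/2$ in expectation on platform 2. The ratio is at most $1-1/(2B)$.

(b) Let $L$ be the largest integer with $(8L)^{2^L}\le B$, so that $L=\Theta(\log\log B)$. For $i=1,\dots,L$, set
$$n_i=(8L)^{2^{i-1}},\qquad w_0=1/B,\qquad w_i=n_iw_0/4.$$
There are $B$ rounds of type $(w_0,0)$, followed by $L$ final rounds. Final round $i$ has type $(w_i,1/n_i)$.

Let $S=\sum_{i=1}^Lw_i$, which is at most $Bw_0/4$. Buying on platform 1 in $B-L$ initial rounds and in all final rounds earns
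$$A=(B-L)w_0+S\le2Bw_0.$$

Suppose that value pacing enters final round $i$ with a budget below $2(L-i+1)$. We claim that, from then on, it forgoes expected utility at least $w_i$ on platform 1. The proof is by backward induction. If it does not buy in round $i$, it forgoes $w_i$. If it buys, its budget is at least $2$, so $i<L$. With probability $1/n_i$ it wins both auctions, and its budget falls below $2(L-i)$. It therefore forgoes at least $w_{i+1}/n_i=w_i$ in expectation.

So value pacing either keeps $2L$ units for the final rounds or forgoes $w_1=2Lw_0$ in them. In both cases, its expected utility on platform 1 is at most $A-Lw_0$. Platform 2 adds at most $\sum_i2w_i/n_i=Lw_0/2$. The ratio is at most $1-L/(4B)$. ∎

## 5 Near-Optimal Value Pacing for Non-Crossing Payments

The calculation in Theorem 2 shows that, even in a second price auction, every feasible policy can fall $\Omega(\sqrt T)$ short of $D$. We therefore need a tighter relaxation than the fluid one. Throughout this section, no payment rule crosses, and money is rescaled so that $JU=1$ and $B=k$.

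**Fractional actions.** An *action* $a$ specifies bids $a_j(s,\zeta)$ for each signal $s$ and each slice $\zeta\in[0,1]$. All slices face the same competing bids, so the payment is the random variable
$$P(a)=\int_0^1\sum_jp_j(a_j(s,\zeta),d_j)\,d\zeta\in[0,1].$$
Let $\bar P(a)=\mathbb EP(a)$, and let $u(a)$ be the expected utility, averaged over slices in the same way. We add a subscript $t$ when the round matters. Actions can be mixed by dividing the slices, and both $u$ and $P$ are affine under mixing.

Let $\beta_\theta$ be the value-pacing action with multiplier $\theta\in[0,\infty)$. It maximizes $\mathcal L_\theta(a)=u(a)-\theta\bar P(a)$, and the maximum is $\Gamma(\theta)$.

Write $a\preceq a'$ if $\bar p_j(a_j)\le\bar p_j(a'_j)$ for all $j,s,\zeta$. The action $a\vee\beta_\theta$ replaces each bid of $a$ by the corresponding bid of $\beta_\theta$ whenever this raises $\bar p_j$. The action $a\wedge\beta_\theta$ does so whenever this lowers $\bar p_j$.

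**Lemma 2.** *For all actions and multipliers:*

1. *If $a\preceq a'$, then $P(a)\le P(a')$ almost surely. If $\theta\ge\theta'$, then $\beta_\theta\preceq\beta_{\theta'}$.*
2. *Both $\mathcal L_\theta(a\vee\beta_\theta)$ and $\mathcal L_\theta(a\wedge\beta_\theta)$ are at least $\mathcal L_\theta(a)$.*
3. *If $0\le m\le\theta$, then $\mathcal L_m(a)-\mathcal L_m(a\wedge\beta_\theta)\le\Gamma(m)-\Gamma(\theta)$.*

*Proof.* Fix a signal and two bids with $\bar p_j(b)\le\bar p_j(b')$. Since $p_j$ does not cross, either $p_j(b,\cdot)\le p_j(b',\cdot)$, or the reverse inequality holds and the two payments agree almost surely. Integrating gives the first claim. Adding the optimality inequalities for $\beta_\theta$ and $\beta_{\theta'}$ at each signal and platform gives the second.

Part 2 holds because every bid of $\beta_\theta$ maximizes its own term of $\mathcal L_\theta$.

For part 3, each replacement loses at most as much as replacing the bid of $\beta_m$ by that of $\beta_\theta$. The latter loss is nonnegative everywhere. So the total is at most $\Gamma(m)-\mathcal L_m(\beta_\theta)\le\Gamma(m)-\Gamma(\theta)$. ∎

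**A penalized program.** Let $\mu^*$ attain $D$, and set $\kappa=D/B$ and $\gamma_t=\Gamma_t(\mu^*)\ge0$. Then
$$\mu^*\le\kappa,\qquad\sum_t\gamma_t\le\kappa B,\qquad u_t(a)\le\gamma_t+\mu^*\bar P_t(a).\tag{1}$$

We allow the remaining budget $y$ to be any real number, and charge a penalty $\psi_t(y)$ after round $t$. Here $\psi_t(y)=\gamma_te^{-y}$ for $t<T$, and $\psi_T(y)=(\gamma_T+\kappa)e^{-y}$. Starting from $V_{T+1}=0$, define
$$H_t=V_{t+1}-\psi_t,\qquad Q_t(y,a)=u_t(a)+\mathbb EH_t(y-P_t(a)),\qquad V_t(y)=\sup_aQ_t(y,a).$$
By induction and mixing, $V_t$ and $H_t$ are finite, concave and nondecreasing.

The policy simulates this program with a virtual budget $Y_t$. It keeps the excess $X_t$ of real over virtual spending small.

> **Algorithm 1: Value Pacing by Tracking**
>
> Set $Y_1=B$ and $X_1=0$. In each round $t$:
>
> 1. Compute the slopes $m_i=H_t(Y_t+i+1)-H_t(Y_t+i)$. They satisfy $m_{-3}\ge m_{-2}\ge m_0\ge m_1\ge0$.
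> 2. Choose a virtual action $a_t$ with $Q_t(Y_t,a_t)\ge V_t(Y_t)-\kappa/T$ and $\beta_{m_{-2}}\preceq a_t\preceq\beta_{m_0}$.
> 3. If $X_t>1$, set $\mu_t=m_{-2}$. If $X_t<-1$, set $\mu_t=m_0$. Otherwise, let $\mu_t$ be the point of $[m_0,m_{-2}]$ nearest to $(m_{-3}+m_1)/2$.
> 4. If the real remaining budget is below $1$, bid $0$ from now on. Otherwise, play $\beta_{\mu_t}$.
> 5. Set $Y_{t+1}=Y_t-P_t(a_t)$ and $X_{t+1}=X_t+P_t(\beta_{\mu_t})-P_t(a_t)$.

**Theorem 4.** *There is a universal constant $C$ such that, if no payment rule crosses:*

*(a) every stationary instance satisfies $\mathrm{VP}\ge(1-C/k)\,\mathrm{OPT}$;*

*(b) every instance with independent rounds and $k\ge2$ satisfies $\mathrm{VP}\ge(1-C\log k/k)\,\mathrm{OPT}$.*

*Outline of the proof.* Imagine two advertisers who copy the virtual actions, one with three more units of budget and one with three fewer. Each loses only $O(\kappa)$ against her own optimum over the whole horizon. When $|X_t|\le1$, the cost of any disagreement between value pacing and the virtual action can be charged to one of these two losses. When $|X_t|>1$, non-crossing ensures that $X_t$ cannot move away from zero. A summation by parts charges these corrective rounds to the others. It remains to compare the penalized program with $\mathrm{OPT}$. Appendices A.2 and A.3 give the full proof.

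In the stationary setting of [13], values are at most $U$, so $\mathrm{OPT}\le JUT$. For non-crossing payments, part (a) gives
$$\mathrm{OPT}-\mathrm{VP}\le CJ^2U^2/\rho\qquad\text{for every }T.$$

The theorem also applies to the dynamic stochastic knapsack problem [12].

**Corollary 1.** *Let items arrive i.i.d. from a known distribution, with bounded nonnegative rewards and sizes in $(0,1]$, at a knapsack of capacity $B$. Posting a suitable price per unit of size before each arrival earns a $1-O(1/B)$ fraction of the reward of the best online policy that inspects each item.*

*Proof.* Encode an item of reward $r$ and size $d$ as a second price auction with value $r+d$ and competing bid $d$. Include $d$ in the signal. Bidding the paced value is a best response, and it wins exactly when $r\ge\mu d$. ∎

## 6 Conclusion and Future Directions

Under a budget in expectation, value pacing depends on an auction only through its expected allocation and payment. Under a hard budget, the realized payments matter. In stationary markets with known distributions, the worst-case loss is $\Theta(1/k)$ when payment rules do not cross and $\Theta(1/\sqrt k)$ when they may.

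For time-varying markets, we leave open the gap between $\log\log k/k$ and $\log k/k$. We have not optimized the constant $C$. It would also be useful to know whether a similar guarantee holds with several budgets or with a return-on-spend constraint.

## A Appendix

We keep the normalization $JU=1$. If $B\ge T$, the multiplier $0$ is feasible and earns $D$. If $D=0$, there is nothing to prove. We therefore assume $\rho<1$ and $\kappa>0$.

Write $G_t(\theta)=\bar P_t(\beta_\theta)$. For any payment rules, $\Gamma_t$ is nonnegative, convex and $1$-Lipschitz, and $-G_t(\theta)$ is a subgradient at $\theta$. In particular, $G_t$ is nonincreasing.

All value functions below are concave and nondecreasing. Near-optimal actions can therefore be chosen measurably, by rounding the budget down to a countable grid.

### A.1 Proof of Proposition 1

Summing the last inequality in (1) along a feasible policy gives $\mathrm{OPT}\le D$.

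The total $\sum_tG_t(\theta)$ is at most $B$ for $\theta>\mu^*$ and at least $B$ for $\theta<\mu^*$. Fix a small $\eta>0$. If $\mu^*>0$, draw multipliers i.i.d. from $\{\mu^*-\eta,\mu^*+\eta\}$ so that expected total spending is $B$. If $\mu^*=0$, use the multiplier $\eta$. Since $u_t(\beta_\theta)=\Gamma_t(\theta)+\theta G_t(\theta)$, the expected utilities of the rounds are nonnegative and sum to at least $D-2\eta T$. To make the policy feasible, stop when the remaining budget is below $1$.

For $B\ge4$, also skip each round independently with probability $1/2$. By Markov's inequality, the policy stops before a given round with probability at most $(B/2)/(B-1)\le2/3$. It earns at least $(D-2\eta T)/6$.

In the stationary case, do not skip rounds. Replace each payment $P$ by $P+\lambda(1-P)$, with $\lambda\in[0,1]$ chosen to make the mean $\rho$. This can only stop the policy earlier. The sum $S$ of all $T$ modified payments has mean $B$ and variance at most $B$. By Wald's identity, the expected number of rounds played is at least
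$$\frac{\mathbb E\min\{S,B-1\}}{\rho}\ge\frac{B-1-\sqrt B}{\rho}.$$
Each round played earns at least $D/T-2\eta$ in expectation. Let $\eta\to0$ in both bounds. ∎

### A.2 Proof of Theorem 4

We may assume $B\ge4$, since otherwise the claims are trivial for large $C$. In Steps 1–5, we ignore the stopping rule in line 4 of Algorithm 1.

**Step 1: the virtual action exists and the excess stays bounded.** Take an action within $\kappa/T$ of $V_t(Y_t)$. All slopes of $H_t$ on $[Y_t-1,Y_t]$ lie in $[m_0,m_{-2}]$.

By Lemma 2, applying $\vee\,\beta_{m_{-2}}$ weakly raises the payment on almost every sample path, and gains at least $m_{-2}$ in utility per unit of expected payment. So it does not lower $Q_t(Y_t,\cdot)$. Next, applying $\wedge\,\beta_{m_0}$ loses at most $m_0$ per unit saved, so it does not lower $Q_t(Y_t,\cdot)$ either. The resulting action satisfies line 2.

Let $\Delta_t=X_{t+1}-X_t\in[-1,1]$. By Lemma 2(1), $\Delta_t\le0$ when $X_t>1$ and $\Delta_t\ge0$ when $X_t<-1$. Hence $|X_t|\le2$ for all $t$, and
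$$|\Delta_t|\le|X_t|-|X_{t+1}|+2|\Delta_t|\,\mathbf 1\{|X_t|\le1\}.\tag{2}$$

**Step 2: bounding the initial marginal value of budget.** We have $H_T(y)\le-\kappa e^{-y}\le\mu^*y$. Backward induction with (1) gives $V_1(y)\le\mu^*y+\sum_t\gamma_t$, so $V_1(B+1)\le\kappa(B+1)$. Always bidding $0$ gives $V_1(0)\ge-\kappa(B+1)$. By concavity,
$$V_1(B+1)-V_1(B)\le2\kappa.\tag{3}$$

**Step 3: copying the virtual actions with a shifted budget.** For integers $|h|\le3$, define
$$\begin{aligned}
g_t^h&=V_t(Y_t+h)-Q_t(Y_t+h,a_t),\\
A_t^h&=V_t(Y_t+h)-V_t(Y_t),\\
K_t^h&=H_t(Y_{t+1}+h)-H_t(Y_{t+1}).
\end{aligned}$$
Then $g_t^h\ge0$, $g_t^0\le\kappa/T$ and $A_{T+1}^h=0$. The definitions give
$$K_t^h=A_{t+1}^h+(1-e^{-h})\psi_t(Y_{t+1}),\qquad\mathbb E_tK_t^h=A_t^h-g_t^h+g_t^0.\tag{4}$$

Let $\Psi=\mathbb E\sum_t\psi_t(Y_{t+1})$. Summing (4) over $t$ yields
$$A_1^h=\mathbb E\sum_t(g_t^h-g_t^0)+(1-e^{-h})\Psi.$$
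For $h=1$, inequality (3) gives $(1-e^{-1})\Psi\le3\kappa$. For every $|h|\le3$, we have $A_1^h\le6\kappa$ by (3), concavity and monotonicity. Therefore
$$\Psi\le5\kappa,\qquad\mathbb E\sum_tg_t^h=O(\kappa).\tag{5}$$

Now let $f_t$ be determined by the history before round $t$, with $f_1=0$ and $|f_t|\le2$. Apply the first identity in (4) to $K_t^hf_{t+1}$ and the second to $K_t^hf_t$. The terms $A_t^hf_t$ telescope to zero, leaving
$$\Big|\mathbb E\sum_tK_t^h(f_{t+1}-f_t)\Big|=\Big|\mathbb E\sum_t\big[(1-e^{-h})\psi_t(Y_{t+1})f_{t+1}+(g_t^h-g_t^0)f_t\big]\Big|=O(\kappa).\tag{6}$$

**Step 4: charging disagreements when $|X_t|\le1$.** Put $\omega_t=m_{-3}-m_1$ and
$$M^+=\bar P_t(a_t\vee\beta_{\mu_t})-\bar P_t(a_t),\qquad M^-=\bar P_t(a_t)-\bar P_t(a_t\wedge\beta_{\mu_t}).$$
Both $P_t(a_t)$ and $P_t(\beta_{\mu_t})$ lie between $P_t(a_t\wedge\beta_{\mu_t})$ and $P_t(a_t\vee\beta_{\mu_t})$. Hence $\mathbb E_t|\Delta_t|\le M^++M^-$.

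Suppose $M^+>0$. Then $\mu_t<m_{-2}$, because $\beta_{m_{-2}}\preceq a_t$. The choice in line 3 thus gives $\mu_t\ge(m_{-3}+m_1)/2$. The slopes of $H_t$ on $[Y_t+2,Y_t+3]$ are at most $m_1$. By Lemma 2,
$$g_t^3\ge Q_t(Y_t+3,a_t\vee\beta_{\mu_t})-Q_t(Y_t+3,a_t)\ge(\mu_t-m_1)M^+\ge\tfrac12\omega_tM^+.$$

Suppose $M^->0$. Then $\mu_t>m_0$, so $\mu_t\le(m_{-3}+m_1)/2$. The slopes of $H_t$ on $[Y_t-4,Y_t-3]$ are at least $m_{-3}$. Hence
$$g_t^{-3}\ge Q_t(Y_t-3,a_t\wedge\beta_{\mu_t})-Q_t(Y_t-3,a_t)\ge(m_{-3}-\mu_t)M^-\ge\tfrac12\omega_tM^-.$$

These bounds are trivial when $M^+=0$ or $M^-=0$, respectively. Together they give
$$\mathbf 1\{|X_t|\le1\}\,\omega_t\,\mathbb E_t|\Delta_t|\le2(g_t^3+g_t^{-3}).\tag{7}$$

**Step 5: comparing real and virtual utility.** Let $\ell_t=K_t^2-K_t^1$ and $r_t=K_t^{-1}-K_t^{-2}$. Since $Y_{t+1}\in[Y_t-1,Y_t]$, concavity gives
$$m_1\le\ell_t\le m_0\le\mu_t\le m_{-2}\le r_t\le m_{-3}.$$
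Because $\beta_{\mu_t}$ maximizes $\mathcal L_{\mu_t}$,
$$u_t(a_t)-u_t(\beta_{\mu_t})\le-\mu_t\mathbb E_t\Delta_t\le\mathbb E_t\big[-\ell_t\Delta_t+(r_t-\ell_t)|\Delta_t|\big].$$
Sum over $t$, and use (2), (7) and $0\le r_t-\ell_t\le\omega_t$. The expected total is at most
$$-\mathbb E\sum_t\ell_t(X_{t+1}-X_t)-\mathbb E\sum_t(r_t-\ell_t)(|X_{t+1}|-|X_t|)+4\,\mathbb E\sum_t(g_t^3+g_t^{-3}).$$
The first two terms are $O(\kappa)$ by (6), with $f_t=X_t$ and $f_t=|X_t|$. The last is $O(\kappa)$ by (5).

Line 2 of the algorithm gives $\mathbb E\sum_tu_t(a_t)\ge V_1(B)-\kappa$. Therefore
$$\mathbb E\sum_tu_t(\beta_{\mu_t})\ge V_1(B)-O(\kappa).$$

**Step 6: enforcing the budget.** The real remaining budget is $Y_t-X_t$. Let $\tau$ be the first round in which it is below $1$, with $\tau=T+1$ if there is none. Stopping at $\tau$ makes the policy feasible. By (1), the utility discarded is at most
$$\mathbb E\sum_{t=\tau}^T\big[\gamma_t+\kappa P_t(\beta_{\mu_t})\big].$$
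For $t\ge\tau$, we have $Y_{t+1}\le Y_\tau<3$, so $\gamma_t\le e^3\psi_t(Y_{t+1})$. If $\tau\le T$, the discarded payments sum to
$$(Y_\tau-X_\tau)-(Y_{T+1}-X_{T+1})\le3+e^{-Y_{T+1}}.$$
The loss is thus at most $(e^3+1)\Psi+3\kappa$, and we conclude that
$$\mathrm{VP}\ge V_1(B)-O(\kappa).\tag{8}$$

**Step 7: comparing with the optimal policy.** By its recursion, $V_1(B)$ bounds the expected utility minus penalties of every online choice of actions.

Run any feasible policy on a fraction $1-(\log B)/B$ of the slices, and bid $0$ on the rest. This loses at most $\kappa\log B$ in utility and keeps the remaining budget at least $\log B$. The penalties total at most $\kappa(B+1)/B$. Hence
$$V_1(B)\ge\mathrm{OPT}-O(\kappa\log B).$$
For stationary instances, Lemma 3 below removes the logarithm. Finally, $\kappa=D/k\le6\,\mathrm{OPT}/k$ by Proposition 1. Combining these bounds with (8) proves both parts. ∎

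### A.3 The Cost of the Penalty in Stationary Instances

**Lemma 3.** *If the instance is stationary and no payment rule crosses, then $V_1(B)\ge\mathrm{OPT}-O(\kappa)$.*

*Proof.* We construct a near-optimal fractional policy that rarely runs low on budget early. For $y\ge0$, define $W_0(y)=0$ and
$$W_{n+1}(y)=\sup\{u(a)+\mathbb EW_n(y-P(a)):\ P(a)\le y\text{ almost surely}\}.$$
These functions are concave and nondecreasing, and $W_T(B)\ge\mathrm{OPT}$.

By (1), we have $\gamma_t\le\kappa\rho$ and $\theta G(\theta)\le u(\beta_\theta)\le\kappa(\rho+G(\theta))$. In particular,
$$G(\theta)\ge\rho/2\quad\Longrightarrow\quad\theta\le3\kappa.\tag{9}$$

**Step 1: lower-bounding the value of extra budget.** Fix $\theta\ge0$ and $\alpha\in[0,1]$, and let
$$\varphi_n(y)=e^{\alpha y}\big(\mathbb Ee^{-\alpha P(\beta_\theta)}\big)^n.$$
We claim that, for $y\ge0$ and $h\in[0,1]$,
$$W_n(y+h)\ge W_n(y)+\theta h\,(1-\varphi_n(y)).$$

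This holds for $n=0$ because $\varphi_0\ge1$. For the induction step, let $a$ be feasible at $y$, and put $\delta=P(a\vee\beta_\theta)-P(a)\in[0,1]$. The mixture $(1-h)a+h(a\vee\beta_\theta)$ is feasible at $y+h$. Compared with $a$ at $y$, it gains at least $\theta h\,\mathbb E\delta$ now and leaves $h(1-\delta)$ more budget. By induction, its total gain is at least
$$\theta h\big(1-\mathbb E[(1-\delta)\varphi_n(y-P(a))]\big).$$
Since $1-\delta\le e^{-\alpha\delta}$ and $P(a)+\delta\ge P(\beta_\theta)$, the expectation is at most $\varphi_{n+1}(y)$. This proves the claim.

Now suppose $G(\theta)\ge q>y/n$. We have $\mathbb Ee^{-\alpha P(\beta_\theta)}\le e^{-(\alpha-\alpha^2/2)q}$. Taking $h=1$ and $\alpha=1-y/(nq)$ gives
$$W_n(y+1)-W_n(y)\ge\theta\Big(1-\exp\Big[-\frac{nq}{2}\Big(1-\frac{y}{nq}\Big)^2\Big]\Big).\tag{10}$$

**Step 2: capping expected spending at little cost.** Let $N_0$ be a large universal constant. Suppose that $n+1$ rounds remain, that $N=\rho n\ge N_0$, and that $R=y/(n+1)\in[\rho/2,\rho]$. Set
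$$q_0=R+\rho N^{-1/4},\qquad m=W_n(y+1)-W_n(y),\qquad\Lambda=\sqrt N/16\ge1.$$
Then $q_0\le2\rho$ and $nq_0-y=N^{3/4}-R\ge N^{3/4}/2$. For $q\ge q_0$, it follows that
$$\frac{nq}{2}\Big(1-\frac{y}{nq}\Big)^2\ge\frac{\Lambda q}{q_0}.$$
By (9) and (10),
$$G(\theta)\ge q\ge q_0\quad\Longrightarrow\quad\theta-m\le3\kappa e^{-\Lambda q/q_0}.$$

Let $\theta_0=\inf\{\theta\ge m:G(\theta)\le q_0\}$, which is finite by (9). We have $G>q_0$ on $[m,\theta_0)$. Integrating over the level sets of $G$ gives
$$\Gamma(m)-\Gamma(\theta_0)=\int_m^{\theta_0}G(\theta)\,d\theta\le3\kappa\Big(q_0e^{-\Lambda}+\int_{q_0}^\infty e^{-\Lambda q/q_0}\,dq\Big)\le12\kappa\rho\,e^{-\Lambda}.$$

Take a nearly optimal feasible action $a$ and a multiplier $\theta$ slightly above $\theta_0$. The action $a\wedge\beta_\theta$ is feasible and has expected payment at most $q_0$. The slopes of $W_n$ on $[0,y]$ are at least $m$, so replacing $a$ by this action loses at most $\mathcal L_m(a)-\mathcal L_m(a\wedge\beta_\theta)$. By Lemma 2(3), we obtain a feasible action with $\bar P\le q_0$ whose value is within
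$$12\kappa\rho\,e^{-\sqrt{\rho n}/16}+\kappa/T$$
of $W_{n+1}(y)$.

Use this *capped* action whenever the conditions of this step hold. In all other rounds, use a feasible action within $\kappa/T$ of optimal. Since $\rho\sum_{n\ge1}e^{-\sqrt{\rho n}/16}=O(1)$, the resulting policy earns at least $\mathrm{OPT}-O(\kappa)$.

**Step 3: bounding the penalties.** Let $y_n\ge0$ be this policy's budget with $n$ rounds left, and let $R_n=y_n/n$. Thus $R_T=\rho$. Number the rounds backwards, so that round $n$ takes $y_{n+1}$ to $y_n$. Let $P_n$ be its payment and $\bar P_n$ the conditional mean. For $n\ge1$,
$$R_{n+1}-R_n=(P_n-R_{n+1})/n.$$

Let $S_n$ be the sum of $(P_i-\bar P_i)/i$ over capped rounds $i\ge n$. This is a martingale as $n$ decreases. Down to index $n$, its increments are at most $1/n$ in absolute value, and its conditional variances sum to at most $\sum_{i\ge n}2\rho/i^2\le4\rho/n$.

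Suppose that $N=\rho n\ge N_0$ and $R_n<\rho/2$. Consider the first time the ratio falls below $\rho/2$, and the last earlier time at which it is at least $\rho$. The first round between these times lowers the ratio by at most $1/n$. All the others are capped. Therefore
$$\frac\rho2\le\frac1n+\sum_{i\ge n}\frac{\rho(\rho i)^{-1/4}}{i}+2\max_{i\ge n}|S_i|\le\rho\big(N^{-1}+5N^{-1/4}\big)+2\max_{i\ge n}|S_i|.$$
For large $N_0$, this forces $\max_{i\ge n}|S_i|\ge\rho/8$.

Freedman's inequality [6] applies to a martingale that starts at zero, has increments bounded in absolute value by $K$, and has total conditional variance at most $\nu$. It states that the martingale reaches absolute value $z$ with probability at most $2\exp(-z^2/(2\nu+2Kz))$. Hence
$$\Pr(R_n<\rho/2)\le2e^{-\rho n/528}.$$
It follows that $\mathbb Ee^{-y_n}\le e^{-\rho n/2}+2e^{-\rho n/528}$ when $\rho n\ge N_0$. For smaller $n$, we use $e^{-y_n}\le1$. The expected penalties total at most
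$$\kappa+\kappa\rho\sum_{n=0}^{T-1}\mathbb Ee^{-y_n}=O(\kappa).$$
Subtracting this from the utility bound in Step 2 proves the lemma. ∎
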